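# Vanishing friction fast-forwards the Langevin diffusion of a smooth convex potential

Claude

*Autonomous unpublished manuscript*

**Abstract:** We add thermal noise to the equation with friction $\alpha/t$ that models FISTA. Let the potential be convex, with a Lipschitz gradient and an integrable Gibbs weight, and let $\alpha\ge7$. We prove that the law of the position at time $t$ reproduces the law of the overdamped Langevin diffusion at time $t^2/(2(\alpha-1))$. The relative error in Wasserstein distance is at most $10/(\alpha-3)$, and we also bound the relative entropy. The constants do not depend on the dimension, the temperature, the Lipschitz constant or the time. For constant friction, thermalized initial velocities, and finite initial entropy and Fisher information, the same method gives the small mass limit at the optimal first order, uniformly in time and with an absolute constant. Under a Talagrand inequality, choosing $\alpha$ of order $\log(1/\varepsilon)$ gives accelerated mixing without knowledge of the growth parameter. All results are in continuous time.

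**Key-words:** Nesterov acceleration, Langevin dynamics, small mass limit, optimal transport.

## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R$ be a convex function with a Lipschitz gradient, and let $\theta>0$ be a temperature such that $e^{-F/\theta}$ is integrable. Two dynamics are commonly used to sample from the probability measure $\pi\propto e^{-F/\theta}$. The first is the overdamped Langevin diffusion
$$d\bar X_s=-\nabla F(\bar X_s)\,ds+\sqrt{2\theta}\,dB_s, \tag{1}$$
and the second is the kinetic Langevin dynamic
$$dX_t=V_t\,dt,\qquad dV_t=-\gamma(t)V_t\,dt-\nabla F(X_t)\,dt+\sqrt{2\theta\gamma(t)}\,dB_t. \tag{2}$$
For $\theta=0$ and $\gamma(t)=\alpha/t$, they are the continuous models of the Forward-Backward algorithm and of FISTA [19].

Aujol, Dossal and Rondepierre [4] explained the advantage of FISTA when $F$ grows quadratically, with parameter $\mu$, around a unique minimizer. With $\alpha$ of order $\log(1/\varepsilon)$, accuracy $\varepsilon$ is reached in time $\mathcal O(\mu^{-1/2}\log(1/\varepsilon))$ instead of $\mathcal O(\mu^{-1}\log(1/\varepsilon))$. The friction does not use $\mu$. This suggests that the square root comes from the dynamic itself, and that the growth condition only serves to measure it.

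The question is harder, and more useful, in the presence of noise. The objective is then a relative entropy, which cannot be read from a sample path, so the usual restart tests are unavailable. Whether Nesterov's acceleration has a counterpart for sampling was asked in [14]. The answers in [6, 13] give the rate of convergence to equilibrium under a functional inequality, with a friction tuned to its constant.

Our main result is that vanishing friction accelerates the whole evolution of (1). Let $\nu_s$ and $\rho_t$ be the laws of $\bar X_s$ and $X_t$, started from the same law $\nu_0$ with a finite second moment. For $F$ as above, $\gamma(t)=\alpha/t$ and $\alpha\ge7$,
$$W_2(\rho_t,\nu_\sigma)\le\frac{10}{\alpha-3}\,W_2(\nu_0,\nu_\sigma),\qquad \sigma=\frac{t^2}{2(\alpha-1)},\quad t>0 .$$
This estimate has two features.

- It holds for each potential and each initial law, at all times, and needs no growth condition or functional inequality.
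- Its constant is absolute. Comparing paths driven by the same noise would instead produce an error that grows with the dimension.

Section 2 states the results and compares them with earlier work. Section 3 proves a second order inequality for the Wasserstein distance along (2). Section 4 uses it in a Lyapunov analysis where the minimizer is replaced by a randomly chosen future state of (1). The technical lemmas are proved in Appendix A.

## 2 Time needed to reproduce the Langevin diffusion

### 2.1 Framework and notations

Throughout, $\nabla F$ is Lipschitz and $e^{-F/\theta}$ is integrable. The number $\lambda\ge0$ is such that $F+\frac\lambda2|\cdot|^2$ is convex, so $\lambda=0$ is the convex case. The Lipschitz constant enters none of the final bounds.

We write $\mathcal P_2$ for the probability measures with a finite second moment, and $W_2$ for the quadratic Wasserstein distance. A random vector used as an argument of $W_2$ stands for its law. We denote by $\mathrm{KL}$ the relative entropy, by $I(\rho|\pi)=\int|\nabla\log\frac{d\rho}{d\pi}|^2d\rho$ the Fisher information, and by $S(\rho)=-\int\rho\log\rho$ the differential entropy. The free energy of $\rho\in\mathcal P_2$ is
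$$\mathcal F(\rho)=\theta\,\mathrm{KL}(\rho|\pi)=\int F\,d\rho-\theta S(\rho)+\text{constant}.$$

Let $N_\theta=\mathcal N(0,\theta\,\mathrm{Id})$ and $\nu_0\in\mathcal P_2$. The initial positions have law $\nu_0$, and all initial data are independent of $B$. We consider two frictions.

**Constant friction.** Here $\gamma>0$ is constant, and $V_0\sim N_\theta$ is independent of $X_0$. With $m=\gamma^{-2}$, the process $s\mapsto X_{\gamma s}$ solves $m\ddot X+\dot X+\nabla F(X)=\sqrt{2\theta}\,\dot B$. Thus $m$ is the mass.

**Vanishing friction.** Here $\gamma(t)=\alpha/t$, and (2) is understood as
$$X_t=X_0+\int_0^tV_r\,dr,\qquad V_t=\xi_t-\int_0^t\Big(\frac rt\Big)^{\alpha}\nabla F(X_r)\,dr,\qquad \xi_t=\frac{\sqrt{2\alpha\theta}}{t^\alpha}\int_0^tr^{\alpha-\frac12}dB_r. \tag{3}$$
We have $\xi_t\sim N_\theta$ for all $t>0$, and no initial velocity is needed.

In both cases, Picard iteration and Gronwall's lemma give a unique solution, which depends continuously on $X_0$ in $L^2$. We call $f_t$ the law of $(X_t,V_t)$.

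The curve $(\nu_s)$ is the Wasserstein gradient flow of $\mathcal F$ [11]. We use the following standard consequences [1, Chapter 11]. Suppose that $\mathcal F(\nu_0)<\infty$, and set $G(s)=\mathcal F(\nu_s)$ and $g(s)=\theta^2I(\nu_s|\pi)$. Then $e^{-2\lambda s}g(s)$ is non-increasing on $[0,\infty)$, and
$$G(s)=G(0)-\int_0^sg,\qquad W_2(\nu_s,\nu_{s'})\le\int_s^{s'}\sqrt g\quad(s\le s'). \tag{4}$$
Moreover, for every $\rho\in\mathcal P_2$ and almost every $s$,
$$\frac{d}{ds}\,\frac12W_2^2(\rho,\nu_s)\le\mathcal F(\rho)-G(s)+\frac\lambda2W_2^2(\rho,\nu_s). \tag{5}$$

### 2.2 State of the art

#### 2.2.1 Without noise

Scieur, Roulet, Bach and d'Aspremont [18] interpret accelerated methods as integrators of the gradient flow with larger steps. Kovachki and Stuart [12] prove that methods with fixed momentum approach a rescaled gradient flow, on bounded time intervals and for functions with bounded derivatives. The clock $t^2/(2(\alpha-1))$ appears in the time scaling and averaging method of Attouch, Boţ and Nguyen [2]. Our estimates are close in spirit to the first order bounds for the implicit Euler scheme in [16], which also depend on no smoothness constant.

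#### 2.2.2 Accelerated convergence to equilibrium

For convex potentials satisfying some growth conditions, Cao, Lu and Wang [6] obtain an $L^2$ decay rate of order $\sqrt\mu$, where $\mu$ is the Poincaré constant and $\gamma\asymp\sqrt\mu$. Eberle and Lörler [9] show that second order lifts of this kind cannot gain more than a square root.

Lu [13] proves the corresponding rate in relative entropy under a logarithmic Sobolev inequality. He corrects the entropy by the term $\mathbb E\langle X-T(X),V\rangle$, where $T$ is the Brenier map to $\pi$. This is the closest earlier work, and Section 3 builds on his idea. These results compare $\rho_t$ with $\pi$, and not with the evolving law $\nu_s$.

#### 2.2.3 The small mass limit

The convergence of $\rho_{\gamma s}$ to $\nu_s$ as $m\to0$ is the Smoluchowski–Kramers approximation [15]. The quantitative Wasserstein estimates of [7, 8] have order $\sqrt m$, with constants that involve the dimension and the time horizon. The results of [7] also cover singular interaction forces, which we do not consider.

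The order $\sqrt m$ is the true one for paths. Even without a force, paths driven by the same noise are at distance of order $\sqrt{m\theta d}$ when $s\ge m$. Expansions in $m$ can reach the first order for smooth data, but their remainders involve higher derivatives.

### 2.3 The kinetic dynamic is the Langevin diffusion on a faster clock

**Theorem 1.** *Let $F$ be convex with a Lipschitz gradient, with $e^{-F/\theta}$ integrable. Let $\nu_0\in\mathcal P_2$ and $\gamma(t)=\alpha/t$ with $\alpha\ge7$. For $t>0$, set*
$$\sigma=\frac{t^2}{2(\alpha-1)},\qquad R=\min\{W_2(\nu_0,\nu_\sigma),\,W_2(\nu_0,\pi)\}.$$
*Then*
$$W_2(\rho_t,\nu_\sigma)\le\frac{10R}{\alpha-3} \tag{6}$$
*and*
$$\mathrm{KL}(\rho_t|\nu_\sigma)\le\mathrm{KL}(f_t|\nu_\sigma\otimes N_\theta)\le\frac{162R^2}{\theta t^2}\le\frac{81}{\alpha-1}\,\mathrm{KL}(\nu_0|\pi). \tag{7}$$

Dirac initial laws are allowed, and only the last term of (7) is then infinite. By Pinsker's inequality, (7) also compares the two laws in total variation. Letting $\theta\to0$ in (6) gives the same bound for the equation without noise.

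**Theorem 2.** *Let $F$ have a Lipschitz gradient, with $e^{-F/\theta}$ integrable. Let $\nu_0\in\mathcal P_2$ have finite $\mathrm{KL}(\nu_0|\pi)$ and finite $I_0=I(\nu_0|\pi)$. Consider the constant friction $\gamma=m^{-1/2}$, with $(X_0,V_0)\sim\nu_0\otimes N_\theta$.*

*(a) If $F$ is convex, then for all $m>0$ and $s\ge0$,*
$$W_2(\rho_{\gamma s},\nu_s)\le4m\theta\sqrt{I_0},\qquad \mathrm{KL}(\rho_{\gamma s}|\nu_{s+m})\le18\,m\theta I_0 .$$

*(b) If $F+\frac\lambda2|\cdot|^2$ is convex and $0\le\lambda m\le\frac1{10}$, then for all $s\ge0$,*
$$W_2(\rho_{\gamma s},\nu_s)\le12\,m\theta\sqrt{I_0}\;e^{4\lambda s}.$$

The last theorem carries the tuning rule of [4] to positive temperature. Quadratic growth becomes Talagrand's inequality,
$$\forall\rho\in\mathcal P_2,\qquad\mathcal F(\rho)\ge\frac\mu2W_2^2(\rho,\pi). \tag{8}$$
It holds when $F$ is $\mu$-strongly convex, and more generally under a logarithmic Sobolev inequality [17].

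**Theorem 3.** *Let $F$ be as in Theorem 1, and assume (8) for some $\mu>0$. Let $\nu_0\in\mathcal P_2$ satisfy $\mathrm{KL}(\nu_0|\pi)\le M_0<\infty$, and let $\gamma(t)=\alpha/t$ with $\alpha\ge1$. Then*
$$\forall t>0,\qquad\mathrm{KL}(\rho_t|\pi)\le\frac52M_0\Big(\frac{4\alpha}{t\sqrt\mu}\Big)^{2\alpha/3}.$$
*In particular, for $0<\varepsilon\le M_0$, the choice $\alpha=\frac32\log\frac{5M_0}{2\varepsilon}$ gives $\mathrm{KL}(\rho_t|\pi)\le\varepsilon$ for all $t\ge4e\alpha/\sqrt\mu$.*

Theorem 3 combines the ideas of [4] and [13]. Theorems 1 and 2 are the main contribution and require a different Lyapunov function.

### 2.4 Comparisons

#### 2.4.1 Comparison with the overdamped diffusion

In the setting of Theorem 1, fix $\varepsilon\in(0,1]$ and take $\alpha=3+10/\varepsilon$. Suppose that (1) reaches $W_2(\nu_s,\pi)\le\varepsilon W_2(\nu_0,\pi)$ at time $s=s_\varepsilon$. This distance is non-increasing by (5), so (6) gives
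$$W_2(\rho_t,\pi)\le2\varepsilon W_2(\nu_0,\pi)\qquad\text{for all }t\ge\sqrt{24s_\varepsilon/\varepsilon}.$$
At fixed accuracy, the time is thus of the order of the square root of the time that (1) actually needs from this initial law. The choice of $\alpha$ uses only $\varepsilon$.

This is a comparison of continuous times. We do not prove a bound on the number of gradient evaluations of a discretization.

#### 2.4.2 The first order is optimal

No change of clock improves the orders $1/\alpha$ and $m$ in $W_2$. Take $F(x)=\frac12(x_1^2+2x_2^2)$, and let $\nu_0$ be the translate of $\pi$ by $(1,1)$. The mean of $\nu_s$ is $(e^{-s},e^{-2s})$, which lies on the parabola $x_2=x_1^2$.

The mean $(x_1,x_2)$ of $\rho_t$ solves the equation without noise. For vanishing friction, at $t^2=2(\alpha+1)$, its coordinates are
$$x_j=\sum_{k\ge0}\frac{(-j)^k}{k!}\prod_{0\le i<k}\Big(1+\frac{2i}{\alpha+1}\Big)^{-1}=e^{-j}\Big(1-\frac{j^2}{\alpha+1}\Big)+\mathcal O(\alpha^{-2}).$$
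For constant friction, at $t=\gamma$, they are $x_j=e^{-j}(1+m(j-j^2))+\mathcal O(m^2)$. Hence $x_1^2-x_2$ is equivalent to $2e^{-2}/\alpha$ in the first case and to $2e^{-2}m$ in the second. Since $W_2$ dominates the distance between means, $\inf_sW_2(\rho_t,\nu_s)$ is at least of the same order. We do not claim that the entropy bounds for the position are optimal.

## 3 A second order inequality for the kinetic dynamic

From now on we assume $\mathcal F(\nu_0)<\infty$. For Theorem 1, this assumption is removed in Section 4.2. Define the potential, kinetic and mechanical energies
$$U(t)=\mathcal F(\rho_t),\qquad K(t)=\theta\,\mathrm{KL}(f_t|\rho_t\otimes N_\theta),\qquad H(t)=U(t)+K(t)=\theta\,\mathrm{KL}(f_t|\pi\otimes N_\theta).$$
Writing $S(\cdot|\cdot)$ for conditional entropy, we have
$$2K(t)=\mathbb E|V_t|^2-2\theta S(V_t|X_t)+\theta d\log(2\pi\theta)\ \ge\ \mathbb E\big|\mathbb E[V_t|X_t]\big|^2. \tag{9}$$
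(Inside such logarithms, $\pi$ is the usual constant.) The inequality holds because a law with mean $b$ has relative entropy at least $|b|^2/(2\theta)$ with respect to $N_\theta$.

**Lemma 1.** *For $0<t_1<t_2$, we have $H(t_2)+2\int_{t_1}^{t_2}\gamma K\le H(t_1)\le G(0)$.*

The next lemma measures how a centered random displacement changes the distance to a fixed law. It needs no regularity of transport maps.

**Lemma 2.** *Let $X,Z\in L^2$, with $\mathbb E[Z|X]=0$ and $S(Z|X)$ finite. Let $\widetilde X\in L^2$ be a function of $X$, and let $\nu\in\mathcal P_2$ have finite entropy. For $h>0$,*
$$\begin{aligned}\tfrac12W_2^2(\widetilde X+hZ,\nu)\le\tfrac12W_2^2(\widetilde X,\nu)+\int_0^hr\Big[&\mathbb E|Z|^2-2\theta S(Z|X)+\theta d\log(2\pi\theta)\\&+\theta S(\widetilde X+rZ)-\theta S(\nu)\Big]dr.\end{aligned}$$

Both lemmas are proved in Appendix A. They lead to the inequality below, which has the same form as for the equation without noise. For $\nu=\pi$, the derivative $\Phi'$ is the corrector of [13].

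**Proposition 1.** *Let $\nu\in\mathcal P_2$ satisfy $\mathcal F(\nu)<\infty$, and let $\Phi(t)=\frac12W_2^2(\rho_t,\nu)$. Then $\Phi$ is locally semiconcave on $(0,\infty)$, and*
$$\Big|\frac d{dt}W_2(\rho_t,\nu)\Big|\le\sqrt{2K(t)}\quad\text{for almost every }t. \tag{10}$$
*In the sense of distributions,*
$$\Phi''+\gamma\Phi'\le2K+\mathcal F(\nu)-U+\lambda\Phi. \tag{11}$$

**Proof.** Fix $t>0$ and write $(X,V)=(X_t,V_t)$, $b=\mathbb E[V|X]$ and $Z=V-b$. By Lemma 1, $U(t)$ and $K(t)$ are finite. In particular $\rho_t$ has a density, so Brenier's theorem [20, Theorem 2.12] gives an optimal coupling $(X,Y)$ with $Y\sim\nu$ a function of $X$. Set
$$p=\mathbb E\langle X-Y,V\rangle=\mathbb E\langle X-Y,b\rangle .$$

*Step 1: first derivative.* The curve $r\mapsto X_r$ is $C^1$ in $L^2$ on $(0,\infty)$, so $W_2(\rho_r,\nu)$ is locally Lipschitz. We have $\Phi(r)\le\frac12\mathbb E|X_r-Y|^2$, with equality at $r=t$. Hence $\Phi'(t)=p$ whenever this derivative exists. Cauchy–Schwarz and (9) give (10) where $\Phi>0$. On the set where $\Phi=0$, the derivative of $W_2$ vanishes almost everywhere.

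*Step 2: semiconcavity.* For $h>0$,
$$X_{t+h}=X+hV-\int_t^{t+h}(t+h-r)\big(\gamma(r)V_r+\nabla F(X_r)\big)dr+\zeta_h. \tag{12}$$
The stochastic integral $\zeta_h$ is centered and independent of $(X,V)$, and $\mathbb E|\zeta_h|^2=\mathcal O(h^3)$. Therefore $\Phi(t+h)\le\Phi(t)+hp+Ch^2$, with $C$ uniform on compact time intervals.

On such an interval, $\chi(r)=\Phi(r)-Cr^2$ satisfies $\chi(t')\le\chi(t)+(t'-t)\chi'(t)$ for almost every $t$ and all $t'>t$. This says that $t\mapsto\frac{\chi(t')-\chi(t)}{t'-t}$ has a non-positive derivative for $t<t'$. Thus $\chi$ is concave.

*Step 3: second derivative.* Put $h'=h-\gamma(t)h^2/2$ and $\widetilde X=X+h'b-\frac{h^2}2\nabla F(X)$. By (12), $X_{t+h}=\widetilde X+h'Z+\zeta_h+o(h^2)$ in $L^2$. Adding the independent centered vector $\zeta_h$ increases $W_2^2$ by at most $\mathbb E|\zeta_h|^2$. Hence
$$\Phi(t+h)\le\tfrac12W_2^2(\widetilde X+h'Z,\nu)+o(h^2).$$
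The coupling $(\widetilde X,Y)$ gives
$$\tfrac12W_2^2(\widetilde X,\nu)\le\Phi(t)+h'p+\frac{h^2}2\Big(\mathbb E|b|^2+\mathbb E\langle Y-X,\nabla F(X)\rangle\Big)+o(h^2).$$
The entropy $S$ is upper semicontinuous for $W_2$, so $S(\widetilde X+rZ)\le S(\rho_t)+o(1)$ uniformly in $0<r\le h'$. Lemma 2 and (9) now yield
$$\Phi(t+h)\le\Phi(t)+hp+\frac{h^2}2\Big(2K-\gamma p+\mathbb E\langle Y-X,\nabla F(X)\rangle+\theta S(\rho_t)-\theta S(\nu)\Big)+o(h^2).$$
By convexity of $F+\frac\lambda2|\cdot|^2$, the last three terms in the parentheses sum to at most $\mathcal F(\nu)-U+\lambda\Phi$.

A semiconcave function has a second order expansion almost everywhere. This expansion gives the absolutely continuous part of $\Phi''$, and the singular part is non-positive. Inequality (11) follows. ∎

## 4 Non asymptotic Lyapunov analysis

### 4.1 An energy centered on the future of the diffusion

Without noise, the classical energy is $a^2(F(x)-F(x^*))+\frac12|x-x^*+a\dot x|^2$, for a suitable function $a(t)$ [3, 19]. We replace $x^*$ by a state of the gradient flow, and $F(x^*)$ by the tangent plane at that state. We then average over the times $s\ge\tau(t)$ of the flow. The result can be written with distances and energies only, so it makes sense for laws.

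We use the following functions, where $q=(\alpha-1)/2\ge3$.

| | constant friction | vanishing friction |
|---|---|---|
| $\Lambda(t)$ | $e^{\gamma t}$ | $t^\alpha$ |
| $a(t)$ | $1/\gamma$ | $t/(2q)$ |
| $\tau(t)$ | $t/\gamma$ | $(q-1)a(t)^2$ |
| $c_t(s)$, for $s\ge\tau(t)$ | $e^{-(s-\tau(t))/m}$ | $(\tau(t)/s)^q$ |

In both cases, direct computation gives
$$\Lambda'=\gamma\Lambda,\qquad\gamma a=1+a',\qquad\tau'=a-2aa',\qquad\partial_tc_t=\frac{c_t}a,\qquad\int_\tau^\infty c_t\,ds=a^2. \tag{13}$$
Let $\omega_t$ be the probability measure on $[\tau(t),\infty)$ such that $\omega_t((s,\infty))=c_t(s)$. Equivalently,
$$\int\varphi\,d\omega_t=\frac{\Lambda(t)}{a(t)}\int_t^\infty\frac{\varphi(\tau(r))}{\Lambda(r)}\,dr. \tag{14}$$

Set $D(t,s)=W_2(\rho_t,\nu_s)$ and $\Phi=\frac12D^2$. We denote by $\partial_t\Phi$ the right derivative, which exists everywhere by semiconcavity. Define
$$w(t)=D(t,\tau(t)),\qquad y(t)=\int D(t,\cdot)\,d\omega_t,\qquad\Psi(t)=\int\Phi(t,\cdot)\,d\omega_t,$$
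and
$$\mathcal E(t)=\frac12w^2+a\int\partial_t\Phi\,d\omega_t+a^2H-\int_\tau^\infty c_tG\,ds. \tag{15}$$

We allow $\lambda>0$ only for constant friction with $\lambda m\le1/10$. All the integrals then converge absolutely, locally uniformly in $t$. Indeed $0\le G\le G(0)$, $D(t,s)\le D(t,0)+\sqrt{sG(0)}$ by (4), and $|\partial_t\Phi|\le D\,\|V_t\|_{L^2}$.

**Lemma 3.** *For $0<t_1<t_2$,*
$$\mathcal E(t_2)-\mathcal E(t_1)\le\int_{t_1}^{t_2}\Big[a\Big(\int G\,d\omega_t-\frac1{a^2}\int_\tau^\infty c_tG\,ds\Big)+\lambda\Big(\frac{\tau'}2w^2+a\Psi\Big)\Big]dt. \tag{16}$$
*For almost every $t$,*
$$\max\Big\{(ay'+w)^2,\ \big(y-a\sqrt{2K}\big)^2\Big\}\le2\mathcal E+2\lambda\int_\tau^\infty c_t\Phi\,ds. \tag{17}$$
*As $t\to0$ outside a null set,*
$$\mathcal E(t)\le\int_\tau^\infty c_t\,(G(0)-G)\,ds+o(1). \tag{18}$$

**Proof.** We treat the four terms of (15) in turn.

The function $w^2/2$ is locally Lipschitz. In its increment from $t$ to $t+h$, move first the variable $t$ of $\Phi$, and then the variable $s$ using (5). At a Lebesgue point of $U$, there is a sequence $h\downarrow0$ along which $U(t+h)\to U(t)$. Hence, almost everywhere,
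$$\Big(\frac{w^2}2\Big)'\le\partial_t\Phi(t,\tau)+\tau'\Big(U-G(\tau)+\frac\lambda2w^2\Big).$$

By (14), the second term is $\mathcal B(t)=\int_t^\infty\Lambda(t)\,\partial_t\Phi(t,\tau(r))\,\Lambda(r)^{-1}dr$. Therefore
$$\mathcal B(t_2)-\mathcal B(t_1)+\int_{t_1}^{t_2}\partial_t\Phi(r,\tau(r))\,dr=\int_{t_1}^\infty\Big[\Lambda(t)\,\partial_t\Phi(t,\tau(r))\Big]_{t=t_1}^{t=\min(t_2,r)}\frac{dr}{\Lambda(r)}.$$
Apply (11), multiplied by $\Lambda$, with $\nu=\nu_{\tau(r)}$. By Fubini's theorem, the right side is at most
$$\int_{t_1}^{t_2}a\Big(2K-U+\int G\,d\omega_t+\lambda\Psi\Big)dt .$$

By Lemma 1 and (13), the increment of $a^2H$ is at most the integral of $2aa'H-2\gamma a^2K=2aa'U-2aK$.

The derivative of the last term is $\tau'G(\tau)-\frac1a\int_\tau^\infty c_tG\,ds$.

When we add these four contributions, the terms in $\partial_t\Phi(t,\tau)$, $G(\tau)$ and $K$ cancel. The coefficient of $U$ is $\tau'-a+2aa'=0$. This proves (16).

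Next, (5) gives
$$\Psi-\frac{w^2}2=\int_\tau^\infty c_t\,\partial_s\Phi\,ds\le a^2U-\int_\tau^\infty c_tG\,ds+\lambda\int_\tau^\infty c_t\Phi\,ds .$$
For almost every $t$, the right side of (17) is thus at least
$$\int\big(D^2+2aD\,\partial_tD+2a^2K\big)\,d\omega_t.$$
By (10) and Fubini's theorem, for almost every $t$ we have $|\partial_tD|\le\sqrt{2K}$ for almost every $s$. The integrand then dominates both $(D+a\partial_tD)^2$ and $(D-a\sqrt{2K})^2$. Since $(\Lambda/a)'=\Lambda/a^2$, differentiating (14) gives
$$ay'+w=\int(D+a\,\partial_tD)\,d\omega_t .$$
Jensen's inequality proves (17).

Finally, as $t\to0$, we have $w\to0$ and $y$ stays bounded. Also $0\le K\le G(0)-U$, so $K\to0$ by lower semicontinuity of $\mathcal F$. Since $H\le G(0)$ and $|\mathcal B|\le ay\sqrt{2K}$ almost everywhere, (18) follows. ∎

The next lemma, proved in Appendix A, turns bounds on distances and free energies into a bound on relative entropy.

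**Lemma 4.** *Let $\lambda=0$, $s\ge0$ and $h>0$. For $\rho\in\mathcal P_2$ with $\mathcal F(\rho)<\infty$,*
$$\theta\,\mathrm{KL}(\rho|\nu_{s+2h})\le\mathcal F(\rho)-G(s+h)+\frac{W_2^2(\rho,\nu_s)}{4h}.$$

**Lemma 5.** *Let $\lambda=0$. Suppose that $\mathcal E\le2\delta^2$ and $a^2\sqrt{g(\tau)}\le\delta$ on $(0,T]$, for a constant $\delta$. Then, on $(0,T]$,*
$$W_2(\rho_t,\nu_\tau)\le4\delta,\qquad W_2(\rho_t,\nu_{\tau+a^2})\le5\delta,\qquad\theta\,\mathrm{KL}(f_t|\nu_{\tau+a^2}\otimes N_\theta)\le\frac{18\delta^2}{a^2}.$$

**Proof.** By (4) and (13),
$$|y-w|\le\sqrt{g(\tau)}\int(s-\tau)\,d\omega_t=a^2\sqrt{g(\tau)}\le\delta.$$
Hence (17) gives $ay'+y\le3\delta$, which means that $\frac\Lambda a(y-3\delta)$ is non-increasing. This quantity is at most $\frac\Lambda aw$, which tends to $0$ as $t\to0$. Thus $y\le3\delta$ and $w\le4\delta$. The second bound follows from (4).

For almost every $t$, (17) also gives $a\sqrt{2K}\le5\delta$. Using (15) and the monotonicity of $G$, we get
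$$a^2\big(H-G(\tau)\big)+\frac{w^2}2\le\mathcal E+ay\sqrt{2K}\le17\delta^2 .$$
The chain rule for relative entropy and Lemma 4, with $s=\tau$ and $h=a^2/2$, give
$$\theta\,\mathrm{KL}(f_t|\nu_{\tau+a^2}\otimes N_\theta)\le H-G\Big(\tau+\frac{a^2}2\Big)+\frac{w^2}{2a^2}\le\frac{17\delta^2}{a^2}+\frac{a^2}2g(\tau)\le\frac{18\delta^2}{a^2}.$$
Joint lower semicontinuity of $\mathrm{KL}$ extends this bound to every $t\in(0,T]$. ∎

### 4.2 Proof of Theorem 1

Fix a final time $T$, and let $\sigma=\tau(T)+a(T)^2=T^2/(2(\alpha-1))$. Integrate (5) over $[0,\sigma]$, with $\rho=\nu_\sigma$ or $\rho=\pi$. In both cases $\mathcal F(\rho)\le G(\sigma)$, so
$$2\int_0^\sigma s\,g(s)\,ds=2\int_0^\sigma\big(G(s)-G(\sigma)\big)ds\le R^2. \tag{19}$$
Since $g$ is non-increasing, $\tau^2g(\tau)\le R^2$ whenever $\tau\le\sigma$. Therefore, on $(0,T]$,
$$a^2\sqrt{g(\tau)}\le\delta:=\frac R{q-1}=\frac{2R}{\alpha-3}.$$

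The probability measures $\omega_t$ and $a^{-2}c_t\,ds$ have tails $(\tau/s)^q$ and $(\tau/s)^{q-1}$. It follows that
$$\int G\,d\omega_t-\frac1{a^2}\int_\tau^\infty c_tG\,ds=\int_\tau^\infty g(s)\Big[\Big(\frac\tau s\Big)^{q-1}-\Big(\frac\tau s\Big)^q\Big]ds\le\frac{\tau g(\tau)}{(q-1)(q-2)}.$$
The integral in (18) is at most $a^2G(0)$, which tends to $0$. Moreover $a\,dt=\frac q{q-1}d\tau$. By (16) and (19), for $t\le T$,
$$\mathcal E(t)\le\frac{qR^2}{2(q-1)^2(q-2)}\le\frac32\delta^2 .$$

Lemma 5 now gives (6), together with
$$\theta\,\mathrm{KL}(f_T|\nu_\sigma\otimes N_\theta)\le\frac{72q^2}{(q-1)^2}\,\frac{R^2}{T^2}\le\frac{162R^2}{T^2}.$$
The first inequality in (7) holds because taking marginals decreases relative entropy. The last one follows from $R^2\le\sigma G(0)$, which is a consequence of (4).

For a general $\nu_0\in\mathcal P_2$, convolve $\nu_0$ with a Gaussian whose variance tends to $0$. These initial laws have finite free energy, and the corresponding $f_T$ and $\nu_\sigma$ converge in $W_2$. The bounds pass to the limit by continuity of $W_2$ and lower semicontinuity of $\mathrm{KL}$. ∎

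### 4.3 Proof of Theorem 2

For constant friction, $a^2=m$ and $\omega_t=a^{-2}c_t\,ds$. The terms involving $G$ in (16) therefore cancel exactly. Set $\delta=m\sqrt{g(0)}=m\theta\sqrt{I_0}$. The integral in (18) has limit at most
$$g(0)\int_0^\infty s\,e^{2\lambda s-s/m}ds=\frac{\delta^2}{(1-2\lambda m)^2}\le2\delta^2 .$$
Since $\tau'=a$, we obtain
$$2\mathcal E(t)\le4\delta^2+\lambda\int_0^t(w^2+2\Psi)\,\tau'\,dr. \tag{20}$$

*(a)* For $\lambda=0$, the hypotheses of Lemma 5 hold for every $T$. It gives both bounds for $s=\tau(t)>0$. The case $s=0$ follows by lower semicontinuity.

*(b)* If $\delta=0$, then $\nu_0=\pi$ and both laws are stationary. Otherwise, put $\Delta(t)=\delta e^{4\lambda\tau(t)}$. By (4),
$$\int(D-w)^2d\omega_t\le g(0)\,e^{2\lambda\tau}\int_0^\infty u^2e^{2\lambda u-u/m}\,\frac{du}m=\frac{2\delta^2e^{2\lambda\tau}}{(1-2\lambda m)^3}\le4\Delta^2 .$$
Hence $|y-w|\le2\Delta$ and $2\Psi\le y^2+4\Delta^2$. In particular, $\limsup_{t\to0}y(t)\le2\delta$.

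Suppose that $y$ reaches $10\Delta$, and let $t_*$ be the first time this happens. On $(0,t_*]$ we have $w^2+2\Psi\le248\Delta^2$. Then (20) gives
$$2\mathcal E\le4\delta^2+31(\Delta^2-\delta^2)\le31\Delta^2.$$
The last term of (17) equals $2\lambda m\Psi\le11\Delta^2$. Consequently $ay'+w\le7\Delta$, and so $ay'+y\le9\Delta(t_*)$ almost everywhere on $(0,t_*]$. This forces $y(t_*)\le9\Delta(t_*)$, a contradiction. Thus $y<10\Delta$ and $w\le12\Delta$ at all times. ∎

### 4.4 Proof of Theorem 3

Here the center is fixed, and the argument adapts the continuous analysis of [4]. Let $\Phi(t)=\frac12W_2^2(\rho_t,\pi)$, $\kappa=2\alpha/3$, and
$$J=H+\frac\kappa t\,\Phi'+\frac{\kappa(\alpha+1)}{t^2}\,\Phi .$$
Lemma 1 and Proposition 1 give $H'\le-\frac{2\alpha}tK$ and $\Phi''+\frac\alpha t\Phi'\le3K-H$, in the sense of distributions. When we differentiate $J$, the terms in $K$ and $\Phi'$ cancel, and the term in $\Phi$ is non-positive. Hence $J'\le-\frac\kappa tH$.

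By (8) and (10), we have $\Phi\le H/\mu$ and $|\Phi'|\le2\sqrt{\Phi K}\le H/\sqrt\mu$ almost everywhere. Set
$$t_1=\frac{2\alpha}{\sqrt\mu},\qquad\eta(t)=\frac{t_1}{3t}+\frac{t_1^2}{3t^2}.$$
Since $\alpha\ge1$, we have $\frac23H\le J\le(1+\eta)H\le\frac53H$ for almost every $t\ge t_1$. Therefore $J'\le-\frac\kappa t(1-\eta)J$ on $(t_1,\infty)$. As $\int_{t_1}^\infty\eta(t)\frac{dt}t=\frac12$, integration gives, for almost every $t\ge t_1$,
$$H(t)\le\frac52G(0)\Big(\frac{\sqrt e\,t_1}t\Big)^{\kappa}\le\frac52\theta M_0\Big(\frac{4\alpha}{t\sqrt\mu}\Big)^{2\alpha/3}.$$
This extends to every $t>t_1$ because $H$ is non-increasing. For $t\le t_1$, it follows from $H\le G(0)$. We conclude with $\theta\,\mathrm{KL}(\rho_t|\pi)\le H(t)$. ∎

## A Technical results of Sections 3 and 4

### A.1 Proof of Lemma 1

Take a partition $r_0<\dots<r_n$ of $[t_1,t_2]$, and approximate (2) on each subinterval by two steps.

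First apply the Hamiltonian flow $\dot x=v$, $\dot v=-\nabla F(x)$. It is a bijection that preserves $\pi\otimes N_\theta$, so it preserves $H$.

Then freeze $x$ and apply $dV=-\gamma V\,dt+\sqrt{2\theta\gamma}\,dB$. This preserves $U$. It multiplies $K$ by at most $e^{-2\Gamma_i}$, where $\Gamma_i=\int_{r_{i-1}}^{r_i}\gamma$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [5, Chapter 5], applied conditionally on $x$.

The energies after these two steps therefore satisfy
$$H_i+2\Gamma_iK_i\le H_i+(e^{2\Gamma_i}-1)K_i\le H_{i-1}.$$
The coefficients are Lipschitz, so the splitting scheme converges to (2) in $L^2$, uniformly in time, as the mesh tends to $0$. Sum over $i$. Lower semicontinuity of $\mathrm{KL}$ and Fatou's lemma give the first inequality of the lemma.

For constant friction, we may take $t_1=0$, where $H(0)=G(0)$. For vanishing friction, start (2) at a time $t_0>0$ from $(X_0,\xi_{t_0})\sim\nu_0\otimes N_\theta$. The mechanical energy of this process is at most $G(0)$. By Gronwall's lemma, it converges in $L^2$ to the solution of (3) at each $t>0$ as $t_0\to0$. Lower semicontinuity gives $H(t)\le G(0)$. ∎

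### A.2 Proof of Lemma 2

We use Fathi's symmetrized Talagrand inequality [10]: if $\beta_1,\beta_2\in\mathcal P_2$ and $\beta_1$ is centered, then
$$W_2^2(\beta_1,\beta_2)\le2\,\mathrm{KL}(\beta_1|N_1)+2\,\mathrm{KL}(\beta_2|N_1).$$
Expand both sides and rescale by $k^{-1/2}$. For an optimal coupling $(Z_1,Z_2)$ of $\beta_1$ and $\beta_2$, and any $k>0$, we get
$$\mathbb E\langle Z_1,Z_2\rangle\ge k\big(S(\beta_1)+S(\beta_2)-d\log(2\pi k)\big). \tag{21}$$

Fix $r>0$ and let $\Xi=\widetilde X+rZ$. Its conditional entropy $S(\Xi|X)=S(Z|X)+d\log r$ is finite. Thus $S(\Xi)$ is finite and $\Xi$ has a density. Let $Y=\nabla\varphi(\Xi)\sim\nu$ be given by Brenier's theorem, with $\varphi$ convex.

The function $\psi(r)=\frac12W_2^2(\widetilde X+rZ,\nu)$ is locally Lipschitz on $[0,\infty)$. It lies below $r'\mapsto\frac12\mathbb E|\widetilde X+r'Z-Y|^2$ and touches it at $r'=r$. Since $\mathbb E[Z|X]=0$, at each point of differentiability we have
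$$\psi'(r)=r\,\mathbb E|Z|^2-\mathbb E\langle Z,Y\rangle .$$

Conditionally on $X$, the vector $Z$ is centered. Moreover, $Y$ is the image of $Z$ by the gradient of the convex function $z\mapsto r^{-1}\varphi(\widetilde X+rz)$. The conditional law of $(Z,Y)$ is therefore an optimal coupling of its marginals [20, Theorem 2.12]. Apply (21) to it with $k=r\theta$, and average over $X$:
$$\mathbb E\langle Z,Y\rangle\ge r\theta\big(S(Z|X)+S(Y|X)-d\log(2\pi r\theta)\big).$$

Since $Y$ is a function of $\Xi$, its mutual information with $X$ is at most that of $\Xi$. This reads
$$S(\nu)-S(Y|X)\le S(\Xi)-S(Z|X)-d\log r .$$
The terms in $\log r$ cancel when the last two inequalities are combined:
$$\mathbb E\langle Z,Y\rangle\ge r\theta\big(2S(Z|X)-d\log(2\pi\theta)+S(\nu)-S(\Xi)\big).$$
Integrating $\psi'$ over $[0,h]$ proves the lemma. ∎

### A.3 Proof of Lemma 4

Let $P_h$ be the semigroup of (1). For convex $F$, it satisfies the logarithmic Harnack inequality [21]:
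$$P_h(\log\varphi)(x')\le\log P_h\varphi(x)+\frac{|x-x'|^2}{4\theta h}.$$
By truncation, this holds for every measurable $\varphi\ge0$ such that $P_h|\log\varphi|(x')<\infty$.

Take $\varphi=d\nu_{s+h}/d\pi$. By reversibility, $P_h\varphi=d\nu_{s+2h}/d\pi$. Also,
$$\int P_h|\log\varphi|\,d\nu_s=\int\varphi\,|\log\varphi|\,d\pi<\infty.$$
Integrate the Harnack inequality against an optimal coupling of $x\sim\rho$ and $x'\sim\nu_s$:
$$\int\log P_h\varphi\,d\rho\ge\mathrm{KL}(\nu_{s+h}|\pi)-\frac{W_2^2(\rho,\nu_s)}{4\theta h}.$$
The identity $\mathrm{KL}(\rho|\nu_{s+2h})=\mathrm{KL}(\rho|\pi)-\int\log P_h\varphi\,d\rho$ completes the proof. ∎
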